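\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mysim}{\sim\!}
\newcommand{\Zm}{\mathbb{Z}_m}
\newcommand{\lad}{\mathcal{L}}
\newcommand{\depth}{\mathit{depth}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Function-Free Logic Programs on Unordered Graphs\\
Need Truth Values of Every Polynomial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the infinite-valued semantics of Rondogiannis and Wadge, the order of a truth value records
how many rounds of negation-as-failure lie behind a conclusion. We show that very large orders
can be forced by the query being computed, however the program is written. We consider
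function-free normal programs whose input is a finite directed graph without a built-in
ordering. For every $a$ we give a program such that each program with the same true answers
uses truth values of order $\Omega(N^a)$ on some graphs with at most $N$ vertices and edges.
The competing program may have any number of variables and any auxiliary predicates; only the
constant factor depends on it. It follows that the queries on graphs form a strict hierarchy
according to the number of truth values they need, with a separate level for every positive
rational exponent. The same construction gives pairs of graphs that are distinguished with a
number of first-order variables depending only on $a$, but for which every fixed number of
variables needs $\Omega(N^a)$ quantifier alternations, and needs quantifier depth $\Omega(N^a)$
even if counting quantifiers are allowed.
\end{abstract}

\section{Introduction}

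A conclusion drawn by negation-as-failure is weaker than one derived from facts, and a
conclusion that depends on the failure of such a conclusion is weaker still. Rondogiannis and
Wadge~\cite{RW} turned this intuition into a logic with truth values
\[ F_0<F_1<F_2<\cdots<0<\cdots<T_2<T_1<T_0, \]
continued through the countable ordinals. They proved that in this logic every normal program
has a minimum model, which refines the well-founded model~\cite{GRS}. They also proposed to
read the values as infinitesimals, and asked in what sense each one is infinitely smaller than
the one before.

The proposal invites an objection. The truth value of an atom depends on how the program is
written, so a large order might reveal nothing more than a wasteful use of negation. Recursion
without negation costs nothing in this semantics, and an ingenious programmer might use it to
do nearly all the work. On ordered databases this is indeed possible, and a constant number of
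truth values is then enough for any given query. Without an ordering one might still expect a
general bound, such as one new truth value for each fact of the input.

We prove that there is no such bound. Throughout the paper, programs have no function or
constant symbols, and a {\em graph} is a finite directed graph without a built-in ordering. Its
{\em size} is the number of its vertices plus the number of its edges. Our results are the
following:
\begin{itemize}
\item For every $a$ there is a program on graphs such that every program with the same true
answers uses truth values of order $\Omega(N^a)$ on some graphs of size at most $N$
(Theorem~\ref{main}). The number of unavoidable rounds of negation can therefore exceed any
fixed power of the size of the input.

\item For every nondecreasing, polynomially bounded function $B(n)$ that is computable in time
polynomial in $n$, there is a query on $n$-vertex graphs for which $B(n)+O(1)$ orders suffice
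and $B(n-o(n))$ orders are necessary (Theorem~\ref{hierarchy}). No complexity-theoretic
assumption is involved.

\item For every $a$ there is a $k_0$ such that, for every fixed $k$, some pairs of graphs of
size at most $N$ are distinguished in first-order logic with $k_0$ variables, while with $k$
variables they need $\Omega(N^a)$ quantifier alternations, and need quantifier depth
$\Omega(N^a)$ even in counting logic (Theorem~\ref{tradeoff}). To our knowledge, polynomial
lower bounds of unbounded degree that survive an arbitrary increase in the number of variables
have so far been published only for structures whose relations have unbounded arity.
\end{itemize}

Section~\ref{problem} states the problem and reviews earlier work, and Section~\ref{approach}
explains the construction informally. Section~\ref{ladders} develops the tool for bounding
truth values. Sections~\ref{counter} and~\ref{construction} build the hard inputs, and
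Section~\ref{properties} proves the main theorem. Sections~\ref{hier} and~\ref{logic} contain
the other two results. Section~\ref{discussion} discusses their limits.

\section{The Problem of Depth}\label{problem}

We first say precisely what it means for a query to need many truth values, and then describe
what is known.

\subsection{The Problem}

A {\em program} is a finite set of normal clauses without function or constant symbols. Some of
its predicates are {\em database predicates}, which occur only in clause bodies, where they may
be negated. Equality and inequality may be used as database predicates. A {\em database} $D$ is
a finite nonempty set together with relations for the database predicates. A graph is a
database with the single binary relation {\tt edge}.

To run a program $P$ on $D$, we instantiate its clauses over the elements of $D$, add the facts
of $D$, and take the minimum model $M$ of~\cite{RW}. We recall that negation sends $F_\alpha$
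to $T_{\alpha+1}$, sends $T_\alpha$ to $F_{\alpha+1}$, and fixes $0$. A body takes the least
value of its literals. The operator $T_P$ gives an atom the least upper bound of the values of
its bodies, and $M$ is a fixpoint of $T_P$. The values $T_\alpha$ are {\em true}, the values
$F_\alpha$ are {\em false}, and both have {\em order} $\alpha$.

The {\em depth} of $P$ on $D$ is the least $\delta$ such that no atom has order $\delta$ in
$M$; the term goes back to~\cite{Prz}. Every true or false atom has order less than
$\delta$~\cite{RW}. We write $\depth_P(n)$ for the largest depth of $P$ on a database with at
most $n$ elements. It is bounded by the number of ground atoms, and hence by a polynomial in $n$
that depends on $P$.

\begin{definition}
Every program has a designated {\em answer predicate}. The {\em query} computed by the program
maps each database to the set of tuples on which this predicate is true. Two programs are
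{\em equivalent} if they compute the same query.
\end{definition}

Equivalent programs need not agree on which atoms are false and which are undefined. This only
makes our lower bounds stronger.

\begin{example}
Consider the following program, with answer predicate {\tt p}:
\[
\begin{array}{lll}
{\tt p}(X)&\leftarrow&{\tt start}(X)\\
{\tt p}(Y)&\leftarrow&{\tt edge}(X,Y),\ \mysim{\tt q}(X)\\
{\tt q}(X)&\leftarrow&\mysim{\tt p}(X)
\end{array}
\]
On a path, {\tt p} has the value $T_{2i}$ at distance $i$ from the start. If we replace
$\mysim{\tt q}(X)$ by ${\tt p}(X)$, we get an equivalent program in which every true answer has
the value $T_0$.
\end{example}

The problem is to decide how far such savings can go. A lower bound has to hold against all
equivalent programs, including those with far more variables and with auxiliary predicates of
far greater arity than the original.

\subsection{The Existing Results}

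Over an infinite Herbrand universe, additional rounds of negation climb the arithmetical
hierarchy~\cite{AB}. Nothing of this kind is available on finite databases. There, programs
under the well-founded semantics compute exactly the queries of fixpoint logic~\cite{vG}. On
ordered databases the depth collapses, because of the following theorem
(\cite{Pap}; see also~\cite[Section 17.4]{AHV}).

\begin{theorem}\label{ordered}
On databases that include a linear ordering with its successor relation and its endpoints, every
polynomial-time query is computed by a program that negates only database atoms.
\end{theorem}

Without an ordering, Dahlhaus~\cite{Dah} and Kolaitis~\cite{Kol} showed that stratified programs
are weaker than fixpoint logic. Kolaitis's argument uses game trees, whose size is at least
exponential in their height. The corresponding question in first-order logic concerns the number
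of quantifier alternations needed to distinguish two $n$-element structures with $k$ variables.
Berkholz, Krebs and Verbitsky~\cite{BKV} proved a linear lower bound for $k=2$ and a logarithmic
one for $k\geq3$.

More is known about quantifier depth, which in counting logic is essentially the number of
iterations of the Weisfeiler--Leman algorithm~\cite{CFI}. Berkholz and Nordstr\"om~\cite{BN}
obtained the bound $n^{\Omega(k/\log k)}$ by the condensation method of Razborov~\cite{Raz}.
Grohe, Lichter and Neuen~\cite{GLN} improved it to $n^{\Omega(k)}$, and their bound persists
when the number of variables is increased arbitrarily. Both constructions use relations whose
arity grows with $k$. For graphs, Grohe, Lichter, Neuen and Schweitzer~\cite{GLNS} proved the
bound $\Omega(n^{k/2})$ for $k+1$ variables; see also the recent preprint~\cite{IPS}. De Rezende
et al.~\cite{RFJNP} extended the construction of~\cite{GLNS} to an increase in the number of
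variables by a factor below two. Trade-offs that exceed the input size and tolerate a large
increase in the other resource are known for resolution and for monotone circuits~\cite{GMRS}.

These results leave us with two difficulties. The number of variables of the competing program
is not under our control. Moreover, a lower bound on quantifier depth does not bound truth
values, since a single round of negation may contain an arbitrarily long positive recursion.

\section{The Shared-Game Approach}\label{approach}

Our programs are variants of the familiar clause
${\tt win}(X)\leftarrow{\tt move}(X,Y),\mysim{\tt win}(Y)$. Consider a game arranged in levels.
A position on a level is a pair $(\lambda,v)$, where $\lambda$ is an index and $v$ is a vector
over the two-element field. There is a move from $(\lambda,v)$ to the position $(\mu,v')$ one
level down when
\[ \varphi_{\lambda\mu}(v)+\varphi_{\mu\lambda}(v')=1, \]
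where the $\varphi$'s are random linear forms. Suppose that the lost positions of the lower level
are those with $v'=0$. Then $(\lambda,v)$ is lost exactly when $\varphi_{\lambda\mu}(v)=0$ for all
$\mu$, that is, when $v=0$. A few indices $\mu$ never suffice to establish this, and a program has
no ordering along which to visit them all. Each level will therefore cost one negation.

Written out in full, this game is larger than its number of levels. However, the rule for moves
is linear, so we may write $v=v_1+\cdots+v_r$ and keep the summands in $r$ different places, which
we call {\em shares}. A level is now represented by a set of $r$ shares, and a few shares can
represent very many levels. We take the levels to be the configurations of a counter.

The danger is that levels with common shares can be added together. A program that has learnt
which sums are zero on some low levels might cancel shares and learn the same about a much higher
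level. To prevent this, each share carries a hash value of the counter. The hash functions are
simple enough to be updated share by share, yet random enough that only a limited amount of
cancellation is possible.

\section{Ladders}\label{ladders}

In this section we give a criterion for showing that no program with $k$ variables per clause can
give an answer a strong truth value. We begin by restating the construction of~\cite{RW} in the
style of the alternating fixpoint~\cite{vG}.

Fix a program and a database, with minimum model $M$. For a set $X$ of ground atoms, let
$\Gamma(X)$ be the least set that contains the database facts and is closed under the ground
clauses none of whose negated atoms is in $X$, their negative literals being ignored. For
$t<\omega$ put
\[ K_t=\{A\mid M(A)\geq T_t\},\qquad N_t=\{A\mid M(A)>F_t\}. \]
Let $K_{-1}$ be empty and let $N_{-1}$ be the set of all ground atoms.

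\begin{lemma}\label{stages}
For all $t\geq0$, $K_t=\Gamma(N_{t-1})$ and $N_t=\Gamma(K_{t-1})$.
\end{lemma}
\begin{proof}
Stage $t$ of the construction in~\cite{RW} keeps the values of order less than $t$, gives all
other atoms the value $F_t$, and iterates $T_P$. During this iteration the set of atoms with value
at least $T_t$ increases from $K_{t-1}$ to $K_t$, and the set of atoms with value above $F_t$
increases from $K_{t-1}$ to $N_t$. A literal $\mysim A$ has value at least $T_t$ iff
$A\notin N_{t-1}$, and value above $F_t$ iff $A\notin K_{t-1}$. The two iterations therefore apply
the clauses that define $\Gamma(N_{t-1})$ and $\Gamma(K_{t-1})$. Their starting set is contained
in both of these: it is empty for $t=0$, and otherwise, by induction,
$K_{t-1}=\Gamma(N_{t-2})\subseteq\Gamma(N_{t-1})\subseteq\Gamma(K_{t-1})$.
\end{proof}

A {\em partial isomorphism} of a database is an injective partial map on its elements that
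preserves all relations in both directions. The next definition is a form of the existential
pebble game~\cite{KV} in which one may change sides a limited number of times, as in~\cite{BKV}.

\begin{definition}
A {\em $k$-ladder} of $D$ is a sequence $\lad_0,\lad_1,\ldots$ of sets of partial isomorphisms of
$D$ such that:
\begin{enumerate}
\item[(L1)] if $f\in\lad_t$, $X$ is a set of fewer than $k$ elements of the domain of $f$, and
$p$ is an element of $D$, then some $f'\in\lad_t$ agrees with $f$ on $X$ and is defined at $p$;
\item[(L2)] if $f\in\lad_{t+1}$, then $f^{-1}\in\lad_t$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{transfer}
Let a program with at most $k$ variables in each clause be run on a database with a $k$-ladder.
Let $f\in\lad_t$ be defined on the arguments of the ground atom $A$. Then $A\in K_t$ implies
$f(A)\in K_t$, and $A\in N_t$ implies $f(A)\in N_t$.
\end{lemma}
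\begin{proof}
We use induction on $t$ and, within it, induction on the derivation of $A$ in
$K_t=\Gamma(N_{t-1})$, for all $f\in\lad_t$ at once. Database facts are preserved. Otherwise $A$
is the head of a ground clause that mentions at most $k$ elements. By repeated use of (L1), some
$f'\in\lad_t$ is defined on all of them and has $f'(A)=f(A)$. The inner induction shows that $f'$
maps the positive body atoms into $K_t$.

Let $\mysim A'$ occur in the body. Then $A'\notin N_{t-1}$, and in particular $t>0$. If $f'(A')$
were in $N_{t-1}$, then (L2) and the outer induction would put $A'$ in $N_{t-1}$. Hence the image
of the clause under $f'$ derives $f(A)$ in $\Gamma(N_{t-1})$.

The argument for $N_t$ is the same with $K$ and $N$ exchanged, except that for $t=0$ the
negative literals impose no condition.
\end{proof}

It is convenient to construct databases with several relations and to convert them into graphs
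afterwards. Let the relations of $D$ have arities between $1$ and $r$, and assign to them distinct
primes greater than $r$. The graph $G(D)$ contains the elements of $D$ as vertices without
outgoing edges. For each fact $R(p_1,\ldots,p_w)$ it also contains a new directed cycle, whose
length is the prime $\ell$ of $R$, with an edge from the $i$th vertex of the cycle to $p_i$ for
each $i\leq w$. The size of $G(D)$ is linear in the number of elements and facts of $D$. The
following {\em decoding clauses} recover the relations of $D$ from $G(D)$:
\[
\begin{array}{lll}
{\tt out}(X)&\leftarrow&{\tt edge}(X,Y)\\
R(X_1,\ldots,X_w)&\leftarrow&{\tt edge}(Z_1,Z_2),\ldots,{\tt edge}(Z_\ell,Z_1),\\
&&{\tt edge}(Z_1,X_1),\mysim{\tt out}(X_1),\ldots,{\tt edge}(Z_w,X_w),\mysim{\tt out}(X_w)
\end{array}
\]
The {\em support} of a cycle vertex is the set of arguments of its fact, and an element of $D$ is
its own support. A partial isomorphism $f$ of $D$ {\em lifts} to a partial isomorphism of $G(D)$,
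defined on the vertices whose support lies in the domain of $f$: the cycle of a fact is sent to
the cycle of its image.

\begin{lemma}\label{lift}
The lifts of the maps in a $kr$-ladder of $D$ form a $k$-ladder of $G(D)$.
\end{lemma}
\begin{proof}
Fewer than $k$ vertices have a total support of at most $kr-r$ elements. At most $r$ applications
of (L1) in $D$ add the support of one more vertex. Condition (L2) holds because lifting commutes
with taking inverses.
\end{proof}

\section{A Counter and Its Shares}\label{counter}

For the rest of the construction we fix $c\geq1$ and put
\[ s=8c^2,\qquad r=cs. \]
We also fix an arbitrary $k\geq r$. The program that we construct will depend only on $c$, while
its hard inputs will depend on $k$ as well. These inputs are indexed by an integer $m$, assumed to
be sufficiently large. Constants in $O$-notation may depend on $c$ and $k$. Sets are added by
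symmetric difference.

\subsection{The Counter}

A {\em configuration} is a pair $(x,d)$, where $x$ is a {\em state} and $d\in\Zm^c$ is a vector of
digits. An {\em instruction} leads from one state to another and is labelled by a position
$j\in\{1,\ldots,c\}$ and a partial injection $\sigma$ on $\Zm$. It is {\em enabled} if $d_j$ is in
the domain of $\sigma$, and its effect is to replace $d_j$ by $\sigma(d_j)$. Each $\sigma$ will be
either a restriction of the identity or a single pair.

The states are {\tt halt}, the states ${\tt scan}(j,\alpha)$ for $0\leq\alpha<m$, and the states
${\tt back}(j,\alpha)$ for $0<\alpha<m$. We write ${\tt scan}(c+1,0)$ for {\tt halt}. The
instructions are:
\[
\begin{array}{lll}
{\tt scan}(j,\alpha)\to{\tt scan}(j,\alpha+1)&\mbox{if $d_j\neq\alpha$}&(\alpha<m-1)\\
{\tt scan}(j,\alpha)\to{\tt back}(j,\alpha)&\mbox{changing $d_j$ from $\alpha$ to $\alpha-1$}&(\alpha>0)\\
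{\tt scan}(j,0)\to{\tt scan}(j+1,0)&\mbox{changing $d_j$ from $0$ to $m-1$}
\end{array}
\]
In addition, the {\tt back} states are arranged in one directed path that ends with an instruction
to ${\tt scan}(1,0)$. The instructions of this path are labelled by the identity on the first
digit.

This machine is deterministic and has $O(m)$ states. Two states are joined by at most one
instruction, and each state is incident with at most three. Starting from ${\tt scan}(1,0)$, the
machine decrements $d$ as a number in base $m$ until it underflows, and then stops in the
configuration
\[ \gamma_0=({\tt halt},(m-1,\ldots,m-1)). \]
The {\em height} of a configuration is the number of steps in which it reaches $\gamma_0$, or
$\infty$ if it never does. All heights from $0$ to $m^c$ occur. If one configuration is the
successor of another, their heights differ by one or are both infinite.

\subsection{The Hash Functions}

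We use simple tabulation hashing, whose expansion was established in a much sharper form by
Thorup~\cite{Tho}. We include a proof of the case that we need.

\begin{lemma}\label{hash}
For large $m$ there are functions $\eta_{ij}:\Zm\to\Zm$, for $1\leq i\leq s$ and $1\leq j\leq c$,
such that the functions $h_i(d)=\sum_j\eta_{ij}(d_j)$ have the following property. For every
$S\subseteq\Zm^c$ with $|S|\leq2k$, there are at least $s|S|/2$ pairs $(i,\beta)$ for which exactly
one $d\in S$ has $h_i(d)=\beta$.
\end{lemma}
\begin{proof}
Choose all values $\eta_{ij}(\alpha)$ independently and uniformly. Let $2\leq|S|\leq2k$. Call a
position {\em active} if it is not constant on $S$. A {\em character} of $S$ is a pair
$(j,\alpha)$ such that $j$ is active and $\alpha$ occurs in position $j$. It splits $S$ into the
nonempty sets $S'=\{d\in S\mid d_j=\alpha\}$ and $S''=S\setminus S'$. The index $i$ {\em crosses}
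the character if $h_i(S')$ meets $h_i(S'')$. Call $S$ {\em bad} if each of its characters is
crossed by more than $2c$ indices.

Suppose that $S$ is bad and has $\chi$ characters, of which $\chi_i$ are crossed by $i$. A crossing
of $(j,\alpha)$ by $i$ gives an equation $h_i(d)=h_i(d')$. After cancellation it has at most $2c$
unknowns, all with coefficient $\pm1$, and one of them is $\eta_{ij}(\alpha)$. For each $i$ we can
therefore choose greedily at least $\chi_i/2c$ such equations, each containing an unknown that is
absent from the earlier ones. Since $\sum_i\chi_i>2c\chi$, we obtain $\chi+1$ equations of this
kind in all. A given list of them holds with probability $m^{-\chi-1}$, and for given $S$ there are
$O(1)$ lists. Whether $S$ is bad depends only on its projection to its active positions. There are
$O(m^\chi)$ such projections with $\chi$ characters, and $\chi\leq2kc$. Thus a bad set exists with
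probability $O(1/m)$. Fix functions for which there is none.

Let $L(S)=\sum_i(|S|-|h_i(S)|)$. We show by induction on $|S|$ that $L(S)\leq2c\nu|S|$, where $\nu$
is the number of active positions. This is clear for $|S|\leq1$. Otherwise split $S$ by a character
that is crossed by at most $2c$ indices. The set $S'$ has at most $\nu-1$ active positions, so
\[ L(S)\leq L(S')+L(S'')+2c|S'|\leq2c(\nu-1)|S'|+2c\nu|S''|+2c|S'|=2c\nu|S|. \]
Hence $\sum_i|h_i(S)|\geq(s-2c^2)|S|=3s|S|/4$. Finally, $h_i$ takes at least $2|h_i(S)|-|S|$ values
exactly once on $S$. Summing over $i$ gives the result.
\end{proof}

\subsection{The Shares}

A {\em share} is a tuple $(x,j,i,\alpha,\beta)$, where $x$ is a state, $1\leq j\leq c$,
$1\leq i\leq s$ and $\alpha,\beta\in\Zm$. We call $j$ its {\em group} and $\alpha$ its
{\em digit}. There are $O(m^3)$ shares. The configuration $\gamma=(x,d)$ is represented by the set
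of $r$ shares
\[ C(\gamma)=\{(x,j,i,d_j,h_i(d))\mid1\leq j\leq c,\ 1\leq i\leq s\}. \]
For a set $S$ of configurations we write $C(S)=\sum_{\gamma\in S}C(\gamma)$. By Lemma~\ref{hash}:
\begin{equation}\label{expand}
\parbox{0.8\textwidth}{if $S$ consists of at most $2k$ configurations with the same state, then
$C(S)$ contains at least $s|S|/2$ shares of each group.}
\end{equation}

Let $e$ be an instruction from $x$ to $y$, with label $(j_0,\sigma)$. Because of the form of
$\sigma$, the number $\Delta_i=\eta_{ij_0}(\sigma(\alpha))-\eta_{ij_0}(\alpha)$ is the same for all
$\alpha$ in the domain of $\sigma$. The {\em $e$-links} join the following pairs of shares:
\[
\begin{array}{ll}
(x,j,i,\alpha,\beta)\ \to\ (y,j,i,\alpha,\beta+\Delta_i)&\mbox{for $j\neq j_0$},\\
(x,j_0,i,\alpha,\beta)\ \to\ (y,j_0,i,\sigma(\alpha),\beta+\Delta_i)&\mbox{for $\alpha$ in the domain of $\sigma$}.
\end{array}
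\]
Regarded as two-element sets, the $e$-links are pairwise disjoint. If $\gamma$ has state $x$, then
all shares in $C(\gamma)$ lie on $e$-links iff $e$ is enabled in $\gamma$. In that case the
$e$-links match $C(\gamma)$ with $C(\gamma')$, where $\gamma'$ is the successor of $\gamma$.

The next definition describes the sums about which a program may have learnt something after $t$
rounds.

\begin{definition}
A set $Z$ of shares with state $x$ is {\em $t$-known} if $Z=C(S)$ for a set $S$ of at most $k$
configurations with state $x$ and height at most $t$.

Let $e$ be an instruction between $x$ and $y$. A set $Z$ of shares with states $x$ or $y$ is
{\em $(e,t)$-known} if it is the sum of some $e$-links and of $C(S)$, for a set $S$ of at most $k$
configurations with states $x$ or $y$ and height at most $t$.
\end{definition}

The following lemma contains all that we need to know about the shares. The use of expansion to
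keep such sums short follows~\cite{BW,Raz}.

\begin{lemma}\label{known}
\begin{enumerate}
\item Let $Z_1,Z_2$ be $t$-known sets for the same state, with $|Z_1+Z_2|\leq k$. Then $Z_1+Z_2$ is
$t$-known. The same holds for $(e,t)$-known sets.
\item An $(e,t)$-known set whose shares all have the same state is $(t+1)$-known.
\item If $\gamma$ has height greater than $t$, then no nonempty subset of $C(\gamma)$ is $t$-known.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Put $Z=Z_1+Z_2$. For $t$-known sets, $Z=C(S)$ with $|S|\leq2k$ and all heights at most $t$.
By~(\ref{expand}), $|S|\leq|Z|\leq k$.

Now let $e$ lead from $x$ to $y$ with label $(j_0,\sigma)$, and let $Z$ be the sum of $e$-links and
of $C(S)$, where $|S|\leq2k$ and all heights are at most $t$. If $S$ contains a configuration
together with its successor under $e$, we delete both, since their contribution is a sum of
$e$-links. Divide what remains into three parts. The set $S_1$ contains the configurations with
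state $x$ whose $j_0$th digit is outside the domain of $\sigma$. The set $S_2$ contains those with
state $y$ whose $j_0$th digit is outside the range of $\sigma$. The set $S_3$ contains the others.

The shares of group $j_0$ in $C(S_1)$ lie on no $e$-link, and their states and digits show that
they do not occur in $C(S_2)$ or $C(S_3)$. Thus they belong to $Z$, and by~(\ref{expand}) there are
at least $|S_1|$ of them. In the same way $S_2$ contributes at least $|S_2|$ shares to $Z$ that lie
on no $e$-link.

In $S_3$, replace each configuration with state $x$ by its successor. This changes $C(S_3)$ by a sum
of $e$-links, and gives a set $S_3'$ of $|S_3|$ distinct configurations with state $y$.
By~(\ref{expand}), at least $|S_3|$ $e$-links of group $j_0$ contain exactly one element of
$C(S_3')$. These links are disjoint from $C(S_1)$ and $C(S_2)$, and adding links does not change the
parity of the intersection with a link. Hence $Z$ meets each of them. Altogether
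$|S|\leq|Z|\leq k$.

(2) Write the set $Z$ as a sum of $e$-links and of $C(S)$, and divide $S$ as above. Suppose that all
shares of $Z$ have state $x$. Then $S_2$ is empty, since it would contribute shares with state $y$.
Every configuration in $S$ with state $y$ therefore has a predecessor under $e$, of height at most
$t+1$. Replace each of them by that predecessor, and cancel repetitions. We obtain a set $S'$ of at
most $k$ configurations with state $x$ such that $Z+C(S')$ is a sum of $e$-links. This sum contains
no share with state $y$, so it is empty. If all shares of $Z$ have state $y$, then $S_1$ is empty
and we use successors instead.

(3) Suppose that $C(S)\subseteq C(\gamma)$, where $1\leq|S|\leq k$ and $\gamma\notin S$. Then $C(S)$
and $C(S\cup\{\gamma\})$ partition $C(\gamma)$, which has $r$ elements. By~(\ref{expand}) they have
at least $r/2$ and $r$ elements, respectively, a contradiction.
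\end{proof}

\section{Construction of the Database $D$}\label{construction}

We now place the game of Section~\ref{approach} on the shares. Let $U=\mathbb{F}_2^{\,\ell}$ and
$q=\ell^2$, where $\ell\geq2k$ is a constant to be chosen. A {\em gate} is a pair $(x,\lambda)$,
where $x$ is a state and $1\leq\lambda\leq q$. Two gates are {\em adjacent} if their states are
joined by an instruction, in either direction.

\begin{lemma}\label{forms}
For some $\ell$ that depends only on $k$, one can assign a linear form $\varphi_{gg'}$ on $U$ to
each ordered pair of adjacent gates so that:
\begin{enumerate}
\item for each gate $g$, any $k$ or fewer forms $\varphi_{gg'}$ with distinct $g'$ are linearly
independent;
\item if $g_1,\ldots,g_u$, with $u\leq k$, are distinct gates adjacent to the gates of a state $y$,
and each $\psi_i$ is a linear form on a subspace of $U$ of dimension at most $k$, then there are
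more than $k$ gates $g'$ with state $y$ such that $\varphi_{g_ig'}$ extends $\psi_i$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Colour the instructions with five colours so that instructions with a common endpoint get different
colours. Choose a linear form $\Phi(\kappa,\lambda,\mu)$ independently and uniformly for each colour
$\kappa$ and all $\lambda,\mu\leq q$. For $g=(x,\lambda)$ and $g'=(y,\mu)$, put
$\varphi_{gg'}=\Phi(\kappa,\lambda,\mu)$, where $\kappa$ is the colour of the instruction between $x$
and $y$.

For fixed $g$, distinct gates $g'$ give distinct pairs $(\kappa,\mu)$. So (1) fails with probability
at most $q(5q+1)^k2^{-\ell}$.

In (2), the gates $g_i$ give distinct pairs $(\kappa,\lambda)$. As a condition on $\Phi$, an instance
of (2) is specified by at most $k$ such pairs, together with $k$ vectors and $k$ values for each.
There are at most $(5q+1)^k2^{(\ell+1)k^2}$ instances. In a given instance, the $q$ indices $\mu$
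succeed independently, each with probability at least $2^{-k^2}$. The probability that at most $k$
of them succeed is at most $(q+1)^k(1-2^{-k^2})^{q-k}$. As $q=\ell^2$, the total probability of
failure tends to $0$ when $\ell$ grows.
\end{proof}

A {\em point} is a triple $(a,\lambda,v)$, where $a$ is a share, $1\leq\lambda\leq q$ and $v\in U$.
Its {\em vector} is $v$. It is {\em at} the gate $(x,\lambda)$, where $x$ is the state of $a$. A
{\em position} of the configuration $\gamma$ is an $r$-tuple of points at one gate whose shares are
the members of $C(\gamma)$, in any order. The {\em value} of the position is the sum of its $r$
vectors.

\begin{definition}
The elements of the database $D$ are the gates and the points. Its relations are as follows:
\begin{itemize}
\item ${\tt at}(p,g)$ holds if the point $p$ is at the gate $g$.
\item For $b\in\{0,1\}$, ${\tt link}_b(p,p')$ holds if a link leads from the share of $p$ to the
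share of $p'$ and $\varphi_{gg'}(v)+\varphi_{g'g}(v')=b$. Here $g,g'$ are the gates and $v,v'$ the
vectors of $p,p'$.
\item ${\tt end}(p_1,\ldots,p_r)$ holds if $(p_1,\ldots,p_r)$ is a position of $\gamma_0$ with nonzero
value.
\end{itemize}
\end{definition}

Each share has $O(1)$ points and lies on at most three links. Hence $D$ has $O(m^3)$ elements and
facts, and $G(D)$ has size $O(m^3)$.

\begin{definition}
The program $W_c$, with answer predicate {\tt win}, consists of the decoding clauses for the four
relations above and of the clauses
\[
\begin{array}{lll}
{\tt win}(\bar X)&\leftarrow&{\tt end}(\bar X)\\
{\tt win}(\bar X)&\leftarrow&{\tt move}(\bar X,\bar Y),\ \mysim{\tt win}(\bar Y)\\
{\tt move}(\bar X,\bar Y)&\leftarrow&{\tt link}_{b_1}(X_1,Y_1),{\tt at}(Y_1,G),\ldots,
{\tt link}_{b_r}(X_r,Y_r),{\tt at}(Y_r,G)
\end{array}
\]
Here $\bar X$ and $\bar Y$ are $r$-tuples of variables, and there is one clause for {\tt move} for each
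sequence of bits $b_1,\ldots,b_r$ with odd sum.
\end{definition}

The only database predicate of $W_c$ is {\tt edge}, and $W_c$ does not depend on $k$ or $m$.

\begin{lemma}\label{game}
Let $\bar p$ be a position of a configuration of finite height. In the minimum model of $W_c$ on
$G(D)$, the atom ${\tt win}(\bar p)$ is true if $\bar p$ has nonzero value, and false otherwise.
\end{lemma}
\begin{proof}
We use induction on the height, and the fact that the minimum model is a fixpoint of the immediate
consequence operator. At height $0$ there are no moves, and the claim is the definition of {\tt end}.

Let $\bar p$ be a position of $\gamma\neq\gamma_0$, with gate $g$ and value $v$, and let $\gamma'$ be
the successor of $\gamma$. A move from $\bar p$ leads to points at a single gate $g'$, so all its
links belong to one instruction. That instruction is enabled in $\gamma$. The move therefore leads to
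a position of $\gamma'$, listed in the corresponding order. By linearity, there is a move to such a
position, with gate $g'$ and value $v'$, iff
\[ \varphi_{gg'}(v)+\varphi_{g'g}(v')=1. \]
If $v=0$, every move leads to a position with $v'\neq0$, so ${\tt win}(\bar p)$ is false. If $v\neq0$,
Lemma~\ref{forms}(2) gives a gate $g'$ with the state of $\gamma'$ and with $\varphi_{gg'}(v)=1$. There
is then a move to a position with $v'=0$, so ${\tt win}(\bar p)$ is true.
\end{proof}

\section{Properties of $D$}\label{properties}

In this section we build a ladder of $D$ and derive the main theorem. For a set $Z$ of points, let
$\partial Z$ be the set of shares that belong to an odd number of points of $Z$. Let $[Z]$ be the sum
of the vectors of the points in $Z$.

We consider injective partial maps $f$ whose domain consists of at most $k$ gates and at most $k$
points, and includes the gate of each of its points. We require $f$ to send gates to gates with the
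same state, and to send a point at $g$ to a point with the same share at $fg$.

\begin{definition}
Such a map $f$ is {\em $t$-good} if the following conditions hold. In them, $g$ and $g'$ range over the
gates in the domain of $f$, and $Z$ and $Z'$ over the sets of points in the domain that are at $g$ and
at $g'$, respectively.
\begin{enumerate}
\item[(a)] If $\partial Z$ is $t$-known and $[Z]=0$, then $[fZ]=0$.
\item[(b)] If $\partial Z$ is $(t+1)$-known and $[fZ]=0$, then $[Z]=0$.
\item[(c)] If the states of $g$ and $g'$ are joined by the instruction $e$, and
$\partial Z\cup\partial Z'$ is $(e,t)$-known, then
\[ \varphi_{gg'}[Z]+\varphi_{g'g}[Z']=\varphi_{fg,fg'}[fZ]+\varphi_{fg',fg}[fZ']. \]
\end{enumerate}
\end{definition}

The asymmetry between (a) and (b) is essential. At height $t+1$, a $t$-good map may send a position of
value zero to one of nonzero value, but not the other way round. By Lemma~\ref{known}(1), the sets $Z$
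in the domain for which $\partial Z$ is $t$-known are closed under addition, and so are the pairs
$(Z,Z')$ that satisfy the hypothesis of (c). We use this fact repeatedly.

\begin{lemma}\label{ladder}
Let $\lad_t$ be the set of $t$-good maps. Then $\lad_0,\lad_1,\ldots$ is a $k$-ladder of $D$.
\end{lemma}
\begin{proof}
A $t$-good map preserves {\tt at} in both directions by definition. It preserves ${\tt link}_b$ in both
directions by (c), since a single $e$-link is $(e,t)$-known. It preserves {\tt end} in both directions
by (a) and (b), since $C(\gamma_0)$ is $0$-known. It is therefore a partial isomorphism.

If $f$ is $(t+1)$-good, then its conditions (b), (a) and (c) imply, in this order, conditions (a), (b)
and (c) for $f^{-1}$ at level $t$. This proves (L2).

For (L1), restrict $f$ to $X$ and to the gates of the points in $X$. The result is a $t$-good map with
fewer than $k$ gates and fewer than $k$ points. It suffices to show how to add one gate, and then how to
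add one point at a gate of the domain.

\medskip\noindent
{\em Adding a gate $g'$.} For each gate $g$ of the domain that is adjacent to $g'$, consider the sets
$Z$ at $g$ for which $\partial Z$ is $(t+1)$-known. Their sums $[fZ]$ form a subspace of $U$ of
dimension at most $k$. By (b), the rule
\[ \psi_g([fZ])=\varphi_{gg'}[Z] \]
defines a linear form on this subspace. By Lemma~\ref{forms}(2), we can choose an unused gate $fg'$,
with the state of $g'$, such that $\varphi_{fg,fg'}$ extends $\psi_g$ for all these $g$.

There are no points at $g'$ in the domain, so the new instances of (c) have $Z'=\emptyset$. In such an
instance $\partial Z$ is $(t+1)$-known, by Lemma~\ref{known}(2). The required equation holds by the
choice of $fg'$.

\medskip\noindent
{\em Adding a point $p$ at $g$.} The share and gate of $fp$ are prescribed, and we have to choose its
vector $v^*$. From now on, sets of points at $g$ may contain $p$. We distinguish two cases.

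\medskip\noindent
{\em Case 1:} there is a set $Z_0\ni p$ at $g$ such that $\partial Z_0$ is $t$-known and $[Z_0]=0$.
Choose $v^*$ so that $[fZ_0]=0$. In an instance of (a), (b) or (c) with $p\in Z$, replace $Z$ by
$Z+Z_0$. This removes $p$ and changes neither $[Z]$ nor $[fZ]$. It also preserves the hypothesis on
$\partial Z$, because a $t$-known set is both $(t+1)$-known and $(e,t)$-known. Thus each new instance
follows from an old one.

\medskip\noindent
{\em Case 2:} there is no such set. Then (a) has no new instances. For each adjacent gate $g'$ of the
domain, choose one instance $(Z,Z')$ of (c) with $p\in Z$, if there is one. Its equation prescribes the
bit $\varphi_{fg,fg'}(v^*)$. Any other instance for $g,g'$ that contains $p$ is the sum of the chosen
one and an old one, so it imposes nothing further. By Lemma~\ref{forms}(1), at least $2^{\ell-k}$
vectors satisfy all these prescriptions. The vectors of the old image points span at most $2^{k-1}$
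vectors, and $\ell\geq2k$. We can therefore choose $v^*$ outside this span. Then $[fZ]\neq0$ whenever
$p\in Z$, so (b) holds as well.

\medskip
In both cases the extended map is injective. Indeed, two points with the same image have the same share
and gate. They form a set $Z$ with $\partial Z=\emptyset$ and $[fZ]=0$, so their vectors are equal
by~(b).
\end{proof}

\begin{lemma}\label{start}
Let $\gamma$ have finite height $h\geq2$. Let $\bar p$ and $\bar p'$ be positions of $\gamma$ at the
same gate that list the shares in the same order. Then some $(h-2)$-good map sends $\bar p$ to
$\bar p'$.
\end{lemma}
\begin{proof}
Fix the gate and send $\bar p$ to $\bar p'$. By Lemma~\ref{known}(3), conditions (a) and (b) apply only
to $Z=\emptyset$. Condition (c) does not apply, as the domain contains only one gate.
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
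For every positive integer $a$ there is a function-free program $P$ on unordered graphs with the
following property. For every function-free program $Q$ equivalent to $P$ there is an $\varepsilon>0$
such that, for all large $N$, there is a graph of size at most $N$ on which $Q$ gives some answer a value
$T_t$ with $t\geq\varepsilon N^a$.
\end{theorem}
\begin{proof}
Let $c=3a$ and $P=W_c$. Let $Q$ have at most $k'\geq1$ variables in each clause, and construct $D$ with
$k=k'r$. Take a configuration of height $h=m^c$. Choose positions $\bar p$ and $\bar p'$ of it as in
Lemma~\ref{start}, such that $\bar p$ has nonzero value and $\bar p'$ has value zero. By
Lemma~\ref{game}, $\bar p$ is an answer on $G(D)$ and $\bar p'$ is not.

By Lemmas~\ref{ladder}, \ref{start} and~\ref{lift}, the graph $G(D)$ has a $k'$-ladder in which a map of
level $h-2$ sends $\bar p$ to $\bar p'$. If $Q$ gave the answer $\bar p$ a value at least $T_{h-2}$,
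Lemma~\ref{transfer} would make $\bar p'$ an answer too. Hence $Q$ gives $\bar p$ a value $T_t$ with
$t\geq m^c-1$. Since $G(D)$ has size $O(m^3)$, we may take $m=\Omega(N^{1/3})$.
\end{proof}

\section{A Hierarchy Theorem}\label{hier}

Theorem~\ref{main} provides queries of arbitrarily high polynomial depth. By stopping the game after a
prescribed number of rounds, we obtain queries whose depth is determined almost exactly.

\begin{theorem}\label{hierarchy}
Let $B:\mathbb{N}\to\mathbb{N}$ be nondecreasing, polynomially bounded, and computable in time polynomial
in $n$. There is a function-free program $P$ on unordered graphs such that:
\begin{enumerate}
\item $\depth_P(n)\leq B(n)+O(1)$;
\item every function-free program $Q$ equivalent to $P$ has
$\depth_Q(n)\geq B(\lfloor(1-\varepsilon)n\rfloor)$, for each $0<\varepsilon<1$ and all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
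Choose $b\geq1$ such that $B(\nu)<\nu^b$ for $\nu\geq2$, and let $c=3b+1$. The {\em clock} of a graph is
its set of vertices with loops. It is {\em valid} if it has $\nu\geq2$ elements and {\tt edge} is a linear
ordering on it. Validity, the successor relation and the endpoints are first-order definable, and so are
computed by a stratified program.

On a valid clock, $b$-tuples represent the numbers below $\nu^b$. By Theorem~\ref{ordered}, further strata
compute three relations on these tuples: {\tt zero}, which holds of $0$; {\tt top}, which holds of
$B(\nu)$; and {\tt next}, which holds of the pairs $(i,i+1)$ with $i<B(\nu)$. We let all three be empty if
the clock is not valid. The program $P$ consists of these strata, the decoding clauses, the clauses of
$W_c$ for {\tt move}, and:
\[
\begin{array}{lll}
{\tt w}(\bar I,\bar X)&\leftarrow&{\tt zero}(\bar I),\ {\tt end}(\bar X)\\
{\tt w}(\bar J,\bar X)&\leftarrow&{\tt next}(\bar I,\bar J),\ {\tt move}(\bar X,\bar Y),\
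\mysim{\tt w}(\bar I,\bar Y)\\
{\tt answer}(\bar X)&\leftarrow&{\tt top}(\bar I),\ {\tt w}(\bar I,\bar X)
\end{array}
\]

(1) The predicates other than {\tt w} and {\tt answer} are defined by a stratified program. By
Lemma~\ref{stages} and induction on the strata, their atoms are true or false, with orders bounded by a
constant $c_0$. A {\tt w}-atom whose first tuple does not represent a number $i\leq B(\nu)$ on a valid
clock is false with order at most $c_0$. By induction on $i$, a {\tt w}-atom for the number $i$ has order
at most $c_0+i$. All orders are therefore at most $B(n)+c_0$.

(2) Put $\nu=\lfloor(1-\varepsilon)n\rfloor$ and $h=B(\nu)$. We may assume $h\geq2$, since the depth is
always at least $1$. Construct $D$ for $Q$ as in the proof of Theorem~\ref{main}, with the least
admissible $m$ such that $m^c\geq h$. Then $G(D)$ has $O(\nu^{3b/c})=o(\nu)$ vertices and no loops. Add to
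it a disjoint valid clock with $\nu$ vertices. For large $n$ the resulting graph has at most $n$ vertices,
and the decoding clauses still recover $D$.

The induction of Lemma~\ref{game} shows that, for a position $\bar p$ of height $i\leq h$, the atom
${\tt w}(i,\bar p)$ is true if $\bar p$ has nonzero value and false otherwise. Thus the answers among the
positions of height $h$ are those with nonzero value. Extending every map of the ladder of $G(D)$ by the
identity on the clock gives a ladder of the whole graph. As in Theorem~\ref{main}, $Q$ gives some answer
an order at least $h-1$, so its depth is at least $h$.
\end{proof}

\begin{corollary}
For every rational $a>0$ there is a query on unordered graphs that is computed by a function-free program
of depth $n^a+O(1)$, and for which every function-free program has depth at least $(1-o(1))n^a$.
\end{corollary}

\section{A Trade-off Theorem for Finite-Variable Logics}\label{logic}

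The database $D$ also gives lower bounds that make no reference to programs. Let $\Sigma_0$ be the class
of quantifier-free formulas. Let $\Sigma_{t+1}$ be the closure of the negations of $\Sigma_t$ formulas
under $\wedge$, $\vee$ and $\exists$. {\em Counting logic} is first-order logic with the additional
quantifiers $\exists^{\geq i}$.

\begin{theorem}\label{tradeoff}
For every positive integer $a$ there is a $k_0$ such that for every $k'$ there is an $\varepsilon>0$ with
the following property. For all large $N$ there are two directed graphs of size at most $N$ that:
\begin{enumerate}
\item are distinguished by a first-order sentence with $k_0$ variables;
\item agree on all $\Sigma_t$ sentences with $k'$ variables, for $t\leq\varepsilon N^a$;
\item agree on all sentences of counting logic with $k'$ variables and quantifier depth at most
$\varepsilon N^a$.
\end{enumerate}
\end{theorem}

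For the third part we need maps that can be combined into bijections, as in Hella's game~\cite{Hel}. A
{\em fibre} is a pair $(a,\lambda)$, where $a$ is a share and $1\leq\lambda\leq q$. We identify it with
the set of points $(a,\lambda,v)$, $v\in U$. A {\em shift} is a map $\tau$ from at most $k$ fibres to $U$.
It acts on $D$ by fixing all gates and by adding $\tau(u)$ to the vector of each point in the fibre $u$.
For a set $Z$ of fibres at one gate, $\partial Z$ denotes its set of shares and $\tau(Z)$ denotes
$\sum_{u\in Z}\tau(u)$.

\begin{definition}
A shift $\tau$ is {\em $t$-safe} if the following hold for all gates $g,g'$ and all sets $Z,Z'$ of fibres
in its domain that are at $g$ and at $g'$, respectively:
\begin{enumerate}
\item[(a)] if $\partial Z$ is $(t+1)$-known, then $\tau(Z)=0$;
\item[(b)] if the states of $g$ and $g'$ are joined by $e$, and $\partial Z\cup\partial Z'$ is
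$(e,t)$-known, then $\varphi_{gg'}(\tau(Z))+\varphi_{g'g}(\tau(Z'))=0$.
\end{enumerate}
\end{definition}

For $t\geq0$, a $t$-safe shift is a partial isomorphism of $D$: condition (a) preserves {\tt end} and
condition (b) preserves ${\tt link}_b$. A $(t+1)$-safe shift is $t$-safe, and so are its restrictions.

\begin{lemma}\label{shift}
A $(t+1)$-safe shift on fewer than $k$ fibres extends to a $t$-safe shift on any one further fibre.
\end{lemma}
\begin{proof}
Let $u$ be the new fibre and $g$ its gate. Suppose first that $\partial Z_0$ is $(t+1)$-known for some set
$Z_0\ni u$ of fibres at $g$, the others being in the domain. Choose $\tau(u)$ so that $\tau(Z_0)=0$. In an
instance of (a) or (b) with $u\in Z$, replace $Z$ by $Z+Z_0$. By Lemma~\ref{known}(1), this gives an
equivalent instance without $u$, which holds because the old shift is $(t+1)$-safe.

If there is no such $Z_0$, then (a) has no new instances. By Lemma~\ref{known}(2), an instance of (b) with
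$u\in Z$ has $Z'\neq\emptyset$, so fewer than $k$ gates $g'$ are concerned. For each of them, two such
instances differ by an old one, so together they prescribe the single bit $\varphi_{gg'}(\tau(u))$. These
prescriptions can be met by Lemma~\ref{forms}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tradeoff}]
Let $c=3a$ and $k=(k'+r)r$. Take $D$, $h=m^c$, $\bar p$ and $\bar p'$ as in the proof of
Theorem~\ref{main}, with $m=\Omega(N^{1/3})$. The two graphs are obtained from $G(D)$ by adding loops at
the entries of $\bar p$ and of $\bar p'$, respectively.

(1) Ignoring the loops, we can define {\tt end} and {\tt move} by first-order formulas that depend only on
$c$. Put $w_0(\bar x)={\tt end}(\bar x)$ and
\[ w_{t+1}(\bar x)=\exists\bar y\,({\tt move}(\bar x,\bar y)\wedge\neg w_t(\bar y)). \]
By reusing variables, we write all these formulas with a number $k_0$ of variables that depends only on
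$c$. As in Lemma~\ref{game}, $w_t$ holds of a position of height $t$ iff its value is nonzero. The sentence
stating that $w_h$ holds of some $r$ distinct vertices with loops is true in the first graph and false in
the second.

For the other two parts, replace each atom ${\tt edge}(x,y)$ in a sentence by
${\tt edge}(x,y)\vee\bigvee_i(x=y\wedge y=z_i)$, where $z_1,\ldots,z_r$ are new variables. It then suffices
to show that $\bar p$ and $\bar p'$ satisfy the same formulas in $G(D)$, among those with $k'+r$ variables
and the stated quantifier structure.

(2) In a $(k'+r)$-ladder of $G(D)$, every map of level $t$ preserves the truth of $\Sigma_{t+1}$ formulas
with $k'+r$ variables. This follows by induction on $t$ and on the formula: (L1) handles existential
quantifiers, and (L2) handles negated $\Sigma_t$ formulas when $t>0$. By Lemma~\ref{start} there are maps
of level $h-2$ from $\bar p$ to $\bar p'$ and from $\bar p'$ to $\bar p$. Hence the two tuples agree on
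$\Sigma_{h-1}$ formulas.

(3) Partition the vertices of $G(D)$ into {\em blocks}. Each gate is a block and each fibre is a block. Two
cycle vertices are in the same block if they have the same place on their cycles, their facts have the same
relation symbol, and corresponding arguments lie in the same block. Each block depends on at most $r$
fibres, and the lift of a safe shift that is defined on these fibres permutes the block.

We claim that the lift of an $(r\delta)$-safe shift preserves every counting formula with $k'+r$ variables
and quantifier depth at most $\delta$, provided that it is defined on the values of the free variables. We
use induction on the formula, and only the case $\exists^{\geq i}y\,\theta$ needs an argument. Restrict the
shift to the at most $k-r$ fibres on which the free variables depend. For each block separately, apply
Lemma~\ref{shift} at most $r$ times, to obtain an $r(\delta-1)$-safe extension that permutes that block.
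These permutations together form a bijection of the vertices. By the induction hypothesis, it maps the
witnesses for $\theta$ under the original assignment onto the witnesses under the shifted assignment. This
proves the claim.

Finally, the shift on $r$ fibres that takes $\bar p$ to $\bar p'$ is $(h-2)$-safe, by parts (2) and (3) of
Lemma~\ref{known}. So the two tuples agree on counting formulas of depth at most $(h-2)/r$.
\end{proof}

\section{Discussion}\label{discussion}

Our results give one answer to the question of why $T_{t+1}$ may be regarded as infinitely weaker than
$T_t$. Within a single order, a program may carry out any amount of positive recursion.
Lemmas~\ref{transfer} and~\ref{ladder} show that on the inputs constructed here, all this work advances it
by only one step of the counter. For these queries, the order of a conclusion measures a difficulty that
reprogramming cannot remove.

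The restrictions on the language matter. A built-in ordering collapses the hierarchy, by
Theorem~\ref{ordered}. So do universal quantifiers in clause bodies, which are admitted in the
infinite-valued semantics of L\"udecke~\cite{Lud}, because every fixpoint query on finite databases can be
expressed by a single positive first-order induction~\cite{Imm}. Our proofs do not cover function symbols.
They also do not bound the depth of programs that combine positive recursion with counting aggregates: part
(3) of Theorem~\ref{tradeoff} concerns quantifier depth only. We do not know whether such programs can need
polynomially many rounds.

There is also a quantitative gap. The answer predicate of $W_c$ has arity $r=8c^3$, so its recursion can
use at most $O(n^r)$ orders, while our lower bound is $n^{\Omega(r^{1/3})}$. We leave open whether a
recursion of arity $r$ on graphs can force depth $n^{\Omega(r)}$ on every equivalent program.

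\end{document}
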